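# A SHORT PROOF OF LOCAL AND SUPERLINEAR CONVERGENCE FOR THE BROYDEN CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Ritter's theorem on variable metric methods with step size one. The theorem covers the two-parameter Broyden class, except for the rank one update. It assumes that the Hessian is positive definite and Lipschitz at the minimizer, and that the initial point and matrix are close to the minimizer and to the inverse Hessian there. All its conclusions, including square summability of the error ratios, follow from one inequality for a single iteration.

AMS Subject Classification: 90C30, 90C53

Key Words: Variable metric method, Broyden class, superlinear convergence, Lyapunov function.

## SIGNIFICANCE AND EXPLANATION

A variable metric method carries two approximations, one to a minimizer and one to an inverse Hessian, and the accuracy of each depends on the other. Local convergence proofs usually treat this dependence in stages. They bound the possible growth of the matrix error, prove linear convergence, and then return to the matrices to obtain the superlinear rate.

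Here these stages are replaced by one statement. Near the solution, each iteration lowers a combined error by at least half the square of the ratio of consecutive distances to the minimizer. The combined error cannot become negative, so these squares have a finite sum.

## 1. Introduction

Broyden, Dennis and Moré [2] proved local and superlinear convergence of the BFGS and DFP methods with step size one. Ritter [8] extended their result to Broyden's class [1], written with two parameters subject only to $\beta_1+\beta_2\ne0$. He also showed that the matrices remain positive definite, that they and their inverses are bounded, and that the error ratios are square summable. Stachurski [10] treated the class with a bounded variable parameter. Like the theorem below, these results need a positive definite Hessian, a Lipschitz-type condition at the minimizer, and good initial data.

Ritter's proof starts from a representation of the matrices by conjugate directions, taken from an earlier report. It then uses five lemmas to control the traces of the scaled matrix and its inverse. Two other methods are standard for the smaller class of convex combinations of BFGS and DFP. One is the bounded deterioration method of [2], used by Griewank and Toint [5] and by Jin and Mokhtari [6]. In [6], separate Frobenius norm calculations for DFP and BFGS are followed by a proof of linear convergence and then by a proof of superlinear convergence. The other combines a trace with the logarithm of a determinant, following Byrd and Nocedal [3]; see Rodomanov and Nesterov [9]. The papers [6] and [9] give explicit neighborhoods, and [9] does not need an accurate initial matrix. We do not pursue these refinements.

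Our purpose is to prove the whole of Ritter's theorem from one short lemma. The simplification comes from taking the search direction as the first coordinate axis. The quasi-Newton equation alone then controls the first row and column of the new matrix. On the remaining block, all correction terms but one vanish, and that one is quadratic in the error ratio. Its sign does not matter, so the convex class plays no special role. We need no expansion of the norm of the update formula, no formula for an inverse or a determinant, and no preliminary linear convergence theorem.

Several ingredients are borrowed. The scaled Frobenius norm and the use of a projection go back to [2], and the left inequality in (2.6) is also Lemma 3.3 of [6]. The connection between the error ratio and the matrix error along the step is the idea behind the criterion of Dennis and Moré [4]. Up to a weight, the function (3.1) is the one that Kovalev, Gower, Richtárik and Rogozin [7, Theorem 2.1] use to prove linear convergence in expectation for a randomized BFGS method with exact Hessian products. Our contribution is the decrease inequality (3.2) for Ritter's class, with its proof by blocks. No result from these papers is assumed below. The comparison of proofs above rests on [6], [8] and [9]; the full texts of [5] and [10] were not consulted.

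## 2. Preliminary results

Let $F$ be a real function of $x\in\mathbb R^n$, with gradient $\nabla F(x)$ and Hessian $G(x)$. Transposition is marked by a prime. We use the Euclidean norm for vectors and the Frobenius norm for matrices, so that $\|Av\|\le\|A\|\,\|v\|$. Since all matrix norms are equivalent, this choice does not affect the theorem.

**Assumption 1**

On some open ball $U$ with center $z$, the function $F$ is twice continuously differentiable and satisfies $\|G(x)-G(z)\|\le L\|x-z\|$ for a constant $L$. Moreover, $\nabla F(z)=0$ and $G=G(z)$ is positive definite.

Integrating the Hessian along the segment between $u,v\in U$ gives

$$
\|\nabla F(u)-\nabla F(v)-G(u-v)\|\le L\max\{\|u-z\|,\|v-z\|\}\,\|u-v\|. \tag{2.1}
$$

One iteration takes a point $x$ and a symmetric matrix $H$ to a new pair $(x_+,H_+)$. With $g=\nabla F(x)$ and $g_+=\nabla F(x_+)$, put

$$
s=Hg,\qquad x_+=x-s,\qquad p=\frac{s}{\|s\|},\qquad d=\frac{g-g_+}{\|s\|}. \tag{2.2}
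$$

With $D=\beta_1d'p+\beta_2d'Hd$, the update considered in [8] is

$$
H_+=H+\frac{D+\beta_1d'Hd}{D\,d'p}\,pp'-\frac{\beta_1}{D}\,(pd'H+Hdp')-\frac{\beta_2}{D}\,Hdd'H. \tag{2.3}
$$

It is defined if $s$, $d'p$ and $D$ are nonzero, and $H_+$ is then symmetric. The choices $(\beta_1,\beta_2)=(1,0)$ and $(0,1)$ give BFGS and DFP. The excluded case $\beta_1+\beta_2=0$ is the rank one update.

We need two properties of (2.3). Multiplying by $d$ gives the quasi-Newton equation

$$
H_+d=p. \tag{2.4}
$$

Next, let $P=I-pp'$ and $r=p-Hd$. Since $Pp=0$ and $PHd=-Pr$,

$$
P(H_+-H)P=-\frac{\beta_2}{D}\,(Pr)(Pr)'. \tag{2.5}
$$

Every symmetric matrix $A$ satisfies

$$
\|PAP\|^2+\|Ap\|^2\;\le\;\|A\|^2\;\le\;\|PAP\|^2+2\|Ap\|^2. \tag{2.6}
$$

Indeed, in an orthonormal basis starting with $p$, the vector $Ap$ is the first column of $A$, and $PAP$ is $A$ with its first row and column replaced by zeros.

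Finally, we can normalize $z$ and $G$. Let $T=G^{1/2}$ and set

$$
\tilde x=T(x-z),\qquad \tilde H=THT,\qquad \tilde F(\tilde x)=F(x). \tag{2.7}
$$

Then $\tilde F$ satisfies Assumption 1 with $z=0$ and $G=I$, for a suitable ball and constant. The gradient $g$ becomes $T^{-1}g$ and the step $s$ becomes $Ts$. Hence $(p,d)$ becomes $(Tp,T^{-1}d)$, up to a common positive factor which cancels in (2.3). Apart from this factor, $d'p$ and $d'Hd$ are unchanged, while $p$ and $Hd$ are multiplied by $T$. Thus $H_+$ becomes $TH_+T$, and the iteration commutes with (2.7).

## 3. Superlinear convergence

Fix real numbers $\beta_1,\beta_2$ with $\beta_1+\beta_2\neq0$. The method is as follows.

**Algorithm**

Step 0: Take a point $x_0$ and a symmetric positive definite matrix $H_0$, and put $j=0$.

Step 1: Stop if $\nabla F(x_j)=0$.

Step 2: Apply (2.2) and (2.3) to $(x_j,H_j)$ to obtain $(x_{j+1},H_{j+1})$. Increase $j$ by one and return to Step 1.

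When $z=0$ and $G=I$, we measure the error of a pair by

$$
\psi(x,H)=\|H-I\|^2+\|x\|. \tag{3.1}
$$

**Lemma**

Let Assumption 1 hold with $z=0$ and $G=I$, and let $\beta_1+\beta_2\ne0$. There is a $\tau\in(0,\tfrac14]$ with the following property. If $x\ne0$, $H$ is symmetric and $\psi(x,H)\le\tau$, then $g\neq 0$, the pair $(x_+,H_+)$ is defined, and

$$
\psi(x_+,H_+)\le\psi(x,H)-\frac12\left(\frac{\|x_+\|}{\|x\|}\right)^2. \tag{3.2}
$$

*Proof:*

Put $E=H-I$ and $\varepsilon=\psi(x,H)^{1/2}$, so that $\|E\|\le\varepsilon$ and $\|x\|\le\varepsilon^2\le\varepsilon$. We write $O(t)$ for a scalar, vector or matrix of norm at most $Ct$, where $C$ depends only on $n,L,\beta_1,\beta_2$. Start with $\tau$ so small that $\|x\|\le\tau$ implies $x\in U$. We will reduce $\tau$ finitely many times, independently of $x$ and $H$.

By (2.1), $g=x+O(\|x\|^2)$. Hence $x_+=x-g-Eg=O(\varepsilon\|x\|)$, that is,

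$$
q:=\frac{\|x_+\|}{\|x\|}=O(\varepsilon).
$$

For small $\tau$ we therefore have $\|x_+\|\le\|x\|$ and $\|s\|=(1+O(\varepsilon))\|x\|>0$. In particular $g\ne0$. Applying (2.1) to $x$ and $x_+$ gives

$$
d=p+O(\|x\|).
$$

Consequently $d'p=1+O(\varepsilon)$ and $D=\beta_1+\beta_2+O(\varepsilon)$. For small $\tau$ both are bounded away from zero, so $H_+$ is defined and $H_+=O(1)$.

Since $s=Hg$, we have $r=p-Hd=Hg_+/\|s\|$. By (2.1) again, $Hg_+=x_++O(\varepsilon\|x_+\|)$, and so

$$
\|r\|=(1+O(\varepsilon))\,q.
$$

Let $E_+=H_+-I$. The definition of $r$, equation (2.4) and equation (2.5) give, in this order,

$$
\begin{aligned}
Ep&=-r+H(p-d)=-r+O(\|x\|),\\
E_+p&=H_+(p-d)=O(\|x\|),\\
PE_+P&=PEP+O(q^2).
\end{aligned}
$$

Put $\sigma=q^2+\|x\|$ and take squared norms. Because $q$, $\|x\|$ and $\|PEP\|$ are all $O(\varepsilon)$,

$$
\begin{aligned}
\|Ep\|^2&=\|r\|^2+O(q\|x\|+\|x\|^2)=q^2+O(\varepsilon\sigma),\\
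\|E_+p\|^2&=O(\|x\|^2)=O(\varepsilon\sigma),\\
\|PE_+P\|^2&=\|PEP\|^2+O(\varepsilon q^2+q^4)=\|PEP\|^2+O(\varepsilon\sigma).
\end{aligned}
$$

Also $\|x_+\|=q\|x\|=O(\varepsilon\sigma)$. The left half of (2.6), applied to $E$, and the right half, applied to $E_+$, now yield

$$
\psi(x,H)\ge\|PEP\|^2+\sigma-C\varepsilon\sigma,
\qquad
\psi(x_+,H_+)\le\|PEP\|^2+C\varepsilon\sigma
$$

for a constant $C$. Reduce $\tau$ so that $C\sqrt\tau\le\frac14$. Subtracting gives $\psi(x,H)-\psi(x_+,H_+)\ge\sigma/2\ge q^2/2$. ∎

Ritter's theorem follows by adding up the inequalities (3.2).

**Theorem** (Ritter [8])

Suppose that Assumption 1 holds and that $\beta_1+\beta_2\ne0$. There are $\delta,\delta^*>0$, depending on $F,z,\beta_1,\beta_2$, such that the algorithm is well defined whenever $H_0$ is symmetric and

$$
\|H_0-G^{-1}\|\le\delta,\qquad\|x_0-z\|\le\delta^*.
$$

For such initial data the following statements hold.

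i) Every $H_j$ is positive definite, and the sequences $\{H_j\}$ and $\{H_j^{-1}\}$ are bounded.

ii) Either the algorithm stops with $x_j=z$, or it generates an infinite sequence with

$$
\sum_{j=0}^\infty\left(\frac{\|x_{j+1}-z\|}{\|x_j-z\|}\right)^2<\infty.
$$

In the second case $\|x_{j+1}-z\|/\|x_j-z\|\to0$, so $x_j$ converges superlinearly to $z$.

*Proof:*

The transformation (2.7) and its inverse preserve positive definiteness. They change the initial errors, the norms of $H_j$ and $H_j^{-1}$, and the error ratios by at most fixed factors. We may therefore assume that $z=0$ and $G=I$.

Take $\tau$ from the Lemma and set $\delta=\sqrt{\tau/2}$ and $\delta^*=\tau/2$. Writing $\psi_j=\psi(x_j,H_j)$, we have $\psi_0\le\tau$.

Suppose that $\psi_j\le\tau$. If $x_j=0$, the algorithm stops. Otherwise the Lemma shows that it does not stop, that the next pair is defined, and that $\psi_{j+1}\le\psi_j\le\tau$. By induction, $\|H_j-I\|\le\sqrt\tau\le\frac12$ throughout. The eigenvalues of each symmetric matrix $H_j$ thus lie in $[\frac12,\frac32]$, which proves i).

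If the algorithm never stops, summing (3.2) gives, for every $k$,

$$
\sum_{j=0}^{k-1}\left(\frac{\|x_{j+1}\|}{\|x_j\|}\right)^2\le2(\psi_0-\psi_k)\le2\psi_0. \tag{3.3}
$$

This proves ii). ∎

**Remark 1.** Apply the inequality of the arithmetic and geometric means to (3.3), and use $2\psi_0\le\frac12$. For the initial data chosen in the proof, every iterate $x_k$ with $k\ge1$ satisfies

$$
\|G^{1/2}(x_k-z)\|\le(2k)^{-k/2}\,\|G^{1/2}(x_0-z)\|.
$$

Rates of this form were obtained for the convex class in [6] and [9].

**Remark 2.** The Lemma uses only four properties of the update: $H_+$ is symmetric, $H_+=O(1)$, $H_+d=p$, and $P(H_+-H)P=O(\|r\|^2)$. They hold for DFP and BFGS. Hence they hold for $(1-\theta)H_+^{\rm DFP}+\theta H_+^{\rm BFGS}$, with constants that are uniform for $|\theta|\le M$. The same proof therefore gives the Theorem for this update with any sequence of parameters $|\theta_j|\le M$, where $\delta$ and $\delta^*$ now depend on $M$. This is a bounded class of the kind studied in [10].
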